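# Subcircuits of the basal ganglia-thalamocortical system: how weak an indirect loop can sustain oscillations

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Albada et al. (2009) obtained a 5 Hz limit cycle in a mean-field model of the basal ganglia-thalamocortical system with an indirect loop gain of magnitude $G=49$. Their realistic parkinsonian state has $G=3.0$ and is stable. Here we determine how far the gain can be lowered when each population is divided into channels, while every neuron keeps its response function and its total connection strength from each population. We assume that the mean-field fixed point is stable and, at first, that only the six projections of the indirect loop distinguish between channels.

The threshold for sufficiently small subcircuits is then exactly $G=1$. Below it, a subcircuit returns to the fixed point from any admissible initial state, provided the remaining tissue starts near that point. Above it, some wiring sustains oscillations. We also find the sharp gain threshold for a growing mode of each frequency.

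For $G>1.18$ and the nominal time constants, a supercritical Hopf bifurcation in a small subcircuit produces a stable limit cycle near 4.76 Hz. Two channels alternate on this cycle, and population averages repeat at twice its frequency. The published parkinsonian parameters therefore suffice for a tremor-frequency limit cycle. Finally, in a wider family of basal ganglia wirings, the published healthy gains allow no instability at or below 7 Hz, whereas the parkinsonian gains allow one at 4–7 Hz.

## 1. Introduction

Rest tremor in Parkinson's disease (PD) has a frequency of about 4–6 Hz and is accompanied by rhythmic firing in the basal ganglia-thalamocortical system (BGTCS). A model of this rhythm should produce it with connection strengths that also give realistic firing rates.

Van Albada and Robinson (2009; henceforth Paper I) constructed a mean-field model of the BGTCS with realistic healthy and parkinsonian firing rates. Van Albada et al. (2009; henceforth Paper II) showed that its indirect loop can oscillate near 5 Hz. The two results use very different parameters. Write $G$ for the magnitude of the indirect loop gain. The "full parkinsonian state" has $G=3.0$, whereas the 5.1 Hz limit cycle has $G=49$. Even the linear threshold found in Paper II by strengthening the corticostriatal projection in the healthy state corresponds to $G\approx18$. The authors regarded the limit cycle parameters as too extreme for the whole system, and suggested that they might occur in subcircuits. Subcircuits were not modeled.

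The purpose of this paper is to find the gain that a subcircuit needs. A mean-field connection strength specifies how much input a neuron receives from a population, but not which cells supply it. We vary only this second feature. Averages over the tissue then conceal a set of modes on which diffuse inhibition has no effect, and these modes become unstable at much lower gain.

Section 2 reviews the physiology and earlier theory, and Sec. 3 gives the equations. Lower bounds are proved in Sec. 4 for wirings in which only the indirect loop is channel specific. Section 5 constructs oscillating subcircuits of this kind, and then lets the other basal ganglia projections be specific as well.

## 2. Physiological background

### 2.1 Functional connectivity

The model has nine populations: cortical excitatory ($e$) and inhibitory ($i$) cells, striatal D1 and D2 cells ($d_1,d_2$), the output nuclei GPi/SNr ($p_1$), the external pallidum GPe ($p_2$), the subthalamic nucleus STN ($\varsigma$), and the thalamic relay ($s$) and reticular ($r$) nuclei. Its 25 projections are as follows.

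| Target | $e$ | $i$ | $d_1$ | $d_2$ | $p_1$ | $p_2$ | $\varsigma$ | $s$ | $r$ |
|---|---|---|---|---|---|---|---|---|---|
| Sources | $e,i,s$ | $e,i,s$ | $e,d_1,s$ | $e,d_2,s$ | $d_1,p_2,\varsigma$ | $d_2,p_2,\varsigma$ | $e,p_2$ | $e,p_1,r$ | $e,s$ |

Populations $e,\varsigma,s$ are excitatory and the others are inhibitory. The indirect loop is

$$e\to d_2\to p_2\to\varsigma\to p_1\to s\to e .$$

It has three inhibitory links and hence a negative gain. Anatomically, these nuclei contain many partly segregated circuits (Alexander et al., 1986).

### 2.2 Experimental findings

Three observations will be compared with the results. First, only a fraction of basal ganglia cells oscillate at tremor frequency. Second, oscillatory cells in the striatum, STN, and GPi fire faster than non-oscillatory cells. Both findings are reviewed in Paper II. Third, antagonist muscles typically alternate during rest tremor, while magnetoencephalographic signals show strong coupling at double the tremor frequency (Timmermann et al., 2003).

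### 2.3 Earlier theory

The closest model with channels is that of Leblois et al. (2006), in which two competing circuits show symmetry-breaking and oscillatory instabilities. It omits the indirect pathway. Terman et al. (2002) and Merrison-Hort et al. (2013) found clustered or antiphase activity in structured STN-GPe networks. Dovzhenok and Rubchinsky (2012) simulated tremor in a basal ganglia-thalamocortical loop. Zang et al. (2024) related oscillations in threshold-linear networks to sufficiently strong cycles with an odd number of inhibitory nodes. We know of no earlier determination of the least gain over wirings that share a given mean-field model.

Several of our tools are classical. The separation of uniform and transverse modes follows Pecora and Carroll (1998). The Schwarzian derivative was used for global stability by Allwright (1977) and Singer (1978), and for cyclic delay systems by Enciso (2007). Section 5.3 relies on theorems of Mallet-Paret and Sell (1996) and Garab (2020).

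## 3. Dynamical equations

### 3.1 Basic equations

As in Paper II, we consider solutions without spatial gradients. Channels may be pictured as intermingled groups of cells. Each population is divided into channels $j=0,\dots,N$, containing fractions $w_j>0$ of its cells. The potentials $V$, firing rates $Q$, and rate fields $\phi$ obey

$$Q_{a,j}=S_a(V_{a,j})=\frac{Q_a^{\max}}{1+\exp[-(V_{a,j}-\theta_a)/\sigma']},\tag{1}$$

$$\Big(1+\frac1\alpha\frac d{dt}\Big)\Big(1+\frac1\beta\frac d{dt}\Big)V_{a,j}(t)=\sum_b\nu_{ab}\sum_kP^{ab}_{jk}\,\phi_{b,k}(t-\tau_{ab}),\tag{2}$$

$$\Big(1+\frac1\gamma\frac d{dt}\Big)^2\phi_{e,j}=Q_{e,j},\qquad \phi_{a,j}=Q_{a,j}\quad(a\ne e).\tag{3}$$

Every relay channel also receives the same constant brainstem input. Each matrix $P^{ab}$ is nonnegative with unit row sums, and we call the collection of matrices a *wiring*. For every wiring, solutions with all channels equal are exactly the solutions of the mean-field model.

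A projection is *pooled* if every row of its matrix equals $w=(w_0,\dots,w_N)$. In a *loop wiring*, all projections outside the indirect loop are pooled, while the six loop matrices are arbitrary. A wiring is *balanced* if $wP^{ab}=w$ for all projections, so that outgoing strengths per cell are also preserved. Our lower bounds do not require balance, and all our examples have it.

Channels $1,\dots,N$ form a *subcircuit of size at most $\epsilon$* if $w_0\ge1-\epsilon$ and $P^{ab}_{00}\ge1-\epsilon$ for all projections. Channel 0 is then the *background*. A solution is *admissible* if its rate fields remain in $[0,Q_a^{\max}]$. This restricts only the initial data for $\phi_e$.

### 3.2 Parameter values

Throughout we use the model's nominal rates $\alpha=160$, $\beta=640$, and $\gamma=125\ \mathrm{s}^{-1}$. The delays are $\tau_{es}=35$ ms, $\tau_{sp_1}=3$ ms, 2 ms for projections from other populations to the striatum, and 1 ms for those to $p_1,p_2,\varsigma$. Connections within a population have no delay. The indirect loop thus has total delay $\tau=43$ ms.

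The other parameters are arbitrary, subject to the signs in Sec. 2.1 and the following standing assumption.

**(S)** The mean-field model has a fixed point $V_a^{(0)}$ at which all characteristic roots have negative real part.

Let $\rho_a=S_a'(V_a^{(0)})$ and $G_{ab}=\rho_a\nu_{ab}$. A loop gain is the product of the $G_{ab}$ along the loop. Paper II reports that (S) holds in both the healthy and the full parkinsonian states. Our applications to these states use that numerical finding and Table 1.

**Table 1.** Magnitudes of loop gains, numbered as in Paper II except for $g_0$.

| Gain | Loop | Healthy | Parkinsonian |
|---|---|---|---|
| $g_1$ | direct | 0.29 | 0.042 |
| $g_2=G$ | indirect | 0.27 | 3.0 |
| $g_3$ | $e,d_2,p_2,p_1,s$ | 0.10 | 0.85 |
| $g_4$ | hyperdirect | 0.35 | 0.40 |
| $g_5$ | STN-GPe | 0.89 | 1.1 |
| $g_0$ | $e,\varsigma,p_2,p_1,s$ | 0.11 | 0.12 |
| $g_9$ | thalamostriatal, via $d_1$ | 0.024 | 0.007 |
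| $g_{10}+g_{11}$ | thalamostriatal, via $d_2$ | 0.022 | 0.12 |

The values $g_1,g_2,g_4,g_5$ are quoted from Paper II. The others are evaluated at the same parameters using

$$g_3=\frac{g_2|\nu_{p_1p_2}|}{\nu_{p_1\varsigma}|G_{\varsigma p_2}|},\quad g_0=\frac{g_3g_4g_5}{g_2},\quad g_9=\frac{g_1\nu_{d_1s}}{\nu_{d_1e}G_{es}},\quad g_{10}+g_{11}=\frac{(g_2+g_3)\nu_{d_2s}}{\nu_{d_2e}G_{es}} .$$

### 3.3 Linearized equations

For perturbations proportional to $e^{zt}$, define

$$L(z)=\frac1{(1+z/\alpha)(1+z/\beta)},\qquad H(z)=\frac{L(z)^6e^{-z\tau}}{(1+z/\gamma)^2}.$$

Then $H(i\omega)=e^{-i\Theta(\omega)}/\Gamma(\omega)$, where

$$\Theta(\omega)=\omega\tau+6\arctan\frac\omega\alpha+6\arctan\frac\omega\beta+2\arctan\frac\omega\gamma,$$

$$\Gamma(\omega)=\Big(1+\frac{\omega^2}{\alpha^2}\Big)^3\Big(1+\frac{\omega^2}{\beta^2}\Big)^3\Big(1+\frac{\omega^2}{\gamma^2}\Big).\tag{4}$$

Both functions increase strictly for $\omega\ge0$. Define $\omega_m$ by $\Theta(\omega_m)=\pi/m$, and put $G_c=\Gamma(\omega_1)$. Since $\Theta(29.87)<\pi<\Theta(29.89)$,

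$$\omega_1/2\pi\approx4.76\ \mathrm{Hz},\qquad 1.179<G_c<1.18 .$$

**Lemma 1.** *For a loop wiring, the characteristic roots in $\operatorname{Re}z\ge0$ are, with multiplicity, the roots of*

$$1+\mu\,G\,H(z)=0.\tag{5}$$

*Here $\mu$ ranges over the eigenvalues of $P^{es}P^{sp_1}P^{p_1\varsigma}P^{\varsigma p_2}P^{p_2d_2}P^{d_2e}$ acting on channel vectors modulo constant vectors. In particular, $|\mu|\le1$.*

*Proof.* Every $P^{ab}$ fixes the constant vectors. The linearization is therefore block triangular, with the mean-field model as one block and the quotient as the other. By (S), the first block has no root in $\operatorname{Re}z\ge0$. A pooled matrix maps every vector to a constant vector, so it vanishes on the quotient. Only the six loop projections remain, and successive elimination gives (5). The product matrix is stochastic, so $|\mu|\le1$. ∎

**Lemma 2.** *Let $m$ be odd and $g\ge0$, and consider $1+[gH(z)]^m=0$.*

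- *If $g<\Gamma(\omega_m)$, there are no roots in $\operatorname{Re}z\ge0$.*
- *If $g=\Gamma(\omega_m)$, the only such roots are the simple pair $\pm i\omega_m$.*
- *If $g>\Gamma(\omega_m)$, there is a root with $\operatorname{Re}z>0$.*

*Imaginary roots occur only for a discrete set of $g$. For $m=1$ there are none when $G_c<g\le4$.*

*Proof.* In the closed right half-plane, $|H|\le1$ and $H\to0$ at infinity. There are thus no roots there for $g<1$, and roots can enter only through the imaginary axis. A root $i\omega$ occurs exactly when $m\Theta(\omega)$ is an odd multiple of $\pi$ and $g=\Gamma(\omega)$. At such a root,

$$\frac{dz}{d\ln g}=\frac1{\Lambda(z)},\qquad \Lambda=-\frac{H'}H=\tau+\frac6{\alpha+z}+\frac6{\beta+z}+\frac2{\gamma+z}.\tag{6}$$

Since $\operatorname{Re}\Lambda>0$, every such root is simple and crosses from left to right. The last assertion follows from $\Theta(94)<3\pi$ and $\Gamma(94)>4$. ∎

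## 4. Lower bounds on the gain

### 4.1 Small perturbations

**Theorem 1.** *Assume (S). If a loop wiring has a characteristic root with $\operatorname{Re}z\ge0$ and $\operatorname{Im}z=\omega$, then $G\ge\Gamma(\omega)$. Conversely, if $G>\Gamma(\omega)$, some balanced loop wiring has a root with $\operatorname{Re}z>0$ and $\operatorname{Im}z=\omega$.*

*Proof.* Equation (5) gives $G\ge1/|H(z)|\ge\Gamma(\omega)$.

For the converse, choose $x>0$ so small that $\mu=-1/[GH(x+i\omega)]$ has modulus less than one. For large $N$, the number $\mu$ is a convex combination $\sum_kc_ke^{2\pi ik/(N+1)}$. The circulant matrix with first row $(c_k)$ is doubly stochastic and has eigenvalue $\mu$. Use it for one loop projection, use the identity for the other five, and take channels of equal size. Lemma 1 supplies the root. ∎

The bound is about 1.07 at 3 Hz, 1.12 at 4 Hz, and 1.42 at 7 Hz. If all the eigenvalues $\mu$ are real and nonnegative, Lemma 2 shows that any instability requires $G\ge G_c$.

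### 4.2 Perturbations of any size

Linear stability does not exclude a large oscillation coexisting with the fixed point. This matters here because most populations operate far below the steepest part of their sigmoids.

We use a standard consequence of (S) and the variation-of-constants formula (Hale and Verduyn Lunel, 1993). Suppose the mean-field equations receive a sufficiently small bounded forcing, and the solution starts sufficiently near the fixed point. Its distance $D(t)$ from the fixed point then satisfies

$$\sup D\le K\big(D(0)+\sup|\text{forcing}|\big),\qquad \limsup D\le K\limsup|\text{forcing}|.\tag{7}$$

Constants denoted $K$ depend only on the mean-field parameters.

**Theorem 2.** *Assume (S) and $G<1$. There exist $\epsilon_0,\delta>0$, independent of $N$ and of the wiring, with the following property. In any loop wiring with a subcircuit of size at most $\epsilon_0$, every admissible solution whose background starts within $\delta$ of the fixed point converges to the fixed point in all channels.*

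*Proof.* Let the subcircuit have size at most $\epsilon$. The background obeys the mean-field equations with forcing

$$\sum_b\nu_{ab}\sum_kP^{ab}_{0k}(\phi_{b,k}-\phi_{b,0})(t-\tau_{ab}),\tag{8}$$

which is bounded by $K\epsilon$. By (7), all pooled inputs eventually lie within $K\epsilon$ of their steady values.

*Limiting ranges.* For each loop population $a$, let $I_a$ be the smallest closed interval containing $V_a^{(0)}$ and all limit points of all $V_{a,j}(t)$ as $t\to\infty$. If $b$ precedes $a$ in the loop, put

$$F_a(V)=V_a^{(0)}+\nu_{ab}\big[S_b(V)-S_b(V_b^{(0)})\big].$$

The filters in (2) and (3) have nonnegative kernels of unit mass, and each row of $P^{ab}$ takes a convex combination. Hence $I_a\subset F_a(I_b)+[-K\epsilon,K\epsilon]$. The maps $F_a$ are Lipschitz, so their composition $F$ around the loop satisfies

$$I_e\subset F(I_e)+[-K\epsilon,K\epsilon].\tag{9}$$

The map $F$ is bounded and decreasing, fixes $V_e^{(0)}$, and has slope $-G$ there.

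*The ranges are small.* We claim that the length of $I_e$ tends to zero with $\epsilon$, uniformly over wirings and solutions. Otherwise (9) and compactness give a nondegenerate interval $[l,u]$ that contains $V_e^{(0)}$ and lies in $[F(u),F(l)]$. It follows that $l<V_e^{(0)}<u$, and that $h=F\circ F$ satisfies $h(u)\ge u$ and $h(l)\le l$.

By the mean value theorem, $h'\ge1$ somewhere on each side of $V_e^{(0)}$, whereas $h'(V_e^{(0)})=G^2<1$. So $h'$ has a positive local minimum. At that point the Schwarzian derivative $h'''/h'-\tfrac32(h''/h')^2$ is nonnegative. However, each sigmoid has Schwarzian derivative $-1/(2\sigma'^2)$, and negativity is preserved by composition and by affine changes. This contradiction proves the claim. All the other $I_a$ shrink with $I_e$.

*The channels synchronize.* Choose $\epsilon_0$ so small that the product of $|\nu_{ab}|\max_{I_b}S_b'$ around the loop is less than one. This is possible because the product tends to $G$. Let

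$$\Omega_a=\limsup_{t\to\infty}\max_{j,k}|V_{a,j}-V_{a,k}|.$$

Pooled inputs cancel in these differences. Also, two convex combinations of the same numbers differ by at most the range of those numbers. Therefore $\Omega_a\le|\nu_{ab}|(\max_{I_b}S_b')\,\Omega_b$, which forces $\Omega_a=0$ along the loop. Channels of the other populations receive identical inputs, so their differences decay too.

The forcing (8) now tends to zero, and (7) gives convergence. ∎

## 5. Oscillations of subcircuits

### 5.1 Parallel and serial channels

Take a background of weight $1-\epsilon$ and $N$ channels of weight $\epsilon/N$, with $0<\epsilon<\lambda\le1$. In each loop projection, a subcircuit channel draws a fraction $\lambda$ of its input from its own channel and the rest from the background. The nonzero entries are

$$P_{jj}=\lambda,\quad P_{j0}=1-\lambda,\quad P_{0j}=\kappa,\quad P_{00}=1-N\kappa,\qquad \kappa=\frac{\epsilon(1-\lambda)}{N(1-\epsilon)},\tag{10}$$

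for $j\ge1$. All other projections are pooled. We call this the *parallel* wiring. The *serial* wiring differs only in the thalamocortical projection, where channel $j$ draws its fraction $\lambda$ from channel $j-1$, cyclically among $1,\dots,N$.

Both wirings are balanced and have subcircuits of size at most $\epsilon$. The equations extend smoothly to $\epsilon=0$, where the background is autonomous.

### 5.2 An alternating limit cycle at tremor frequency

**Theorem 3.** *Assume (S) and $G>G_c$, and put $\lambda_c=(G_c/G)^{1/6}$. For every sufficiently small $\epsilon>0$, the parallel wiring with $N=2$ has a supercritical Hopf bifurcation at $\lambda_c$. For $\lambda$ in an interval immediately above $\lambda_c$, there is an exponentially orbitally stable solution of period $T$ with the following properties.*

1. *As $\lambda\downarrow\lambda_c$, its frequency tends to $\omega_1/2\pi$ and its rates tend to the fixed-point rates.*
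2. *The channels alternate: $V_{a,2}(t)=V_{a,1}(t+T/2)$.*
3. *All population averages $\sum_jw_jQ_{a,j}$ have period $T/2$. At least one has least period $T/2$, unless all six loop populations have steady rates exactly $Q_a^{\max}/2$.*

*Proof.* *Critical roots.* Modulo constants, the matrix (10) has eigenvalues $\lambda$ and $(\lambda-\epsilon)/(1-\epsilon)\in(0,\lambda)$. The first has $(0,1,-1)$ as both left and right eigenvector. By Lemmas 1 and 2, at $\lambda_c$ a simple pair $\pm i\omega_1$ crosses the axis transversally, and all other roots are stable. By the Hopf theorem for delay equations (Diekmann et al., 1995, Ch. X), it remains to show that the cubic normal-form coefficient has negative real part.

*The cubic coefficient.* Number the populations $d_2,p_2,\varsigma,p_1,s,e$ by $l=1,\dots,6$, and assign them signs $\eta_l=+,-,+,+,-,-$. In channel 1 put $x_l=\eta_l(V_l-V_l^{(0)})/\sigma'$. Differentiating (1) gives

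$$\frac{\eta_l(Q_l-Q_l^{(0)})}{\rho_l\sigma'}=x_l+\frac{\xi_l}2x_l^2+\frac{3\xi_l^2-1}{12}x_l^3+\cdots,\qquad \xi_l=\eta_l\Big(1-\frac{2Q_l^{(0)}}{Q_l^{\max}}\Big),\tag{11}$$

so $|\xi_l|<1$. In these variables the links $l\to l+1$ are positive, except for $6\to1$.

Expand in the complex amplitude $\zeta$ of the critical mode:

$$x_l=(v_l\zeta+\text{c.c.})+X_l|\zeta|^2+(Y_l\zeta^2+\text{c.c.})+\cdots .$$

All $v_l$ are nonzero, and they can be chosen independently of $\epsilon$. Channel 2 has the same expansion with $-\zeta$ in place of $\zeta$.

The solvability condition is obtained by subtracting the equations of the two channels, which cancels all pooled and background inputs. The resonant cubic terms of (11) then multiply the loop gain by $1+C|\zeta|^2$, where

$$C=\sum_l\Big[\frac{3\xi_l^2-1}4|v_l|^2+\xi_lX_l+\xi_lY_l\frac{\bar v_l}{v_l}\Big].\tag{12}$$

By (6), the normal form is

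$$\dot\zeta=i\omega_1\zeta+\frac{\ln(\lambda^6G/G_c)+C|\zeta|^2}{\Lambda(i\omega_1)}\,\zeta+\cdots .\tag{13}$$

The terms $X_l$ and $Y_l$ are found by inverting the characteristic matrix at $z=0$ and $z=2i\omega_1$. By (S) and Lemma 2, it is invertible there even when $\epsilon=0$. Thus $C$ is continuous at $\epsilon=0$, and it suffices to prove $\operatorname{Re}(C/\Lambda)<0$ in that limit. The background terms then vanish.

*Second-order terms.* Let $B_l$ be the filter of link $l$, including its delay. Link 6 also includes the cortical filter (3). Put

$$u_l=\xi_l|v_l|,\qquad \tilde X_l=X_l/|v_l|,\qquad \tilde Y_l=Y_l|v_l|/v_l^2 .$$

The second-order equations become

$$\tilde X_{l+1}=\pm\frac{\tilde X_l+u_l}{|B_l(i\omega_1)|},\qquad \tilde Y_{l+1}=\pm\frac{B_l(2i\omega_1)|B_l(i\omega_1)|}{B_l(i\omega_1)^2}\Big(\tilde Y_l+\frac{u_l}2\Big),\tag{14}$$

with the minus sign only for $l=6$. The connection strengths and the explicit delay factors have canceled.

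For $l\le5$, call the two multipliers $q_0$ and $q_2$. Call their products over all six links, without the sign, $Z_0$ and $Z_2$. A filter factor $(1+z/c)^{-1}$ contributes $\sqrt{1+x^2}$ to the first multiplier and $(1+ix)^2/[(1+2ix)\sqrt{1+x^2}]$ to the second, where $x=\omega_1/c$. Consequently

$$\ln q_0\approx0.0182,\quad \ln Z_0\approx0.165,\quad \ln q_2\approx-0.0514+0.0120i,\quad \ln Z_2\approx-0.459+0.119i .$$

The first recurrence has the solution

$$\tilde X_l+u_l=\frac1{1+Z_0}\Big(\sum_{k\le l}q_0^{\,l-k}u_k-Z_0\sum_{k>l}q_0^{\,l-k}u_k\Big).\tag{15}$$

The second has the same solution with $q_2,Z_2,u/2$. Substitution in (12) gives

$$C=-\frac14\sum_l|v_l|^2+\frac12\sum_{k,l}b_{|k-l|}u_ku_l,\qquad b_m=\frac{q_0^m-Z_0q_0^{-m}}{1+Z_0}+\frac{q_2^m-Z_2q_2^{-m}}{2(1+Z_2)} .$$

To three decimals, the coefficients are:

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\operatorname{Re}b_m$ | 0.031 | 0.023 | 0.016 | 0.009 | 0.002 | −0.005 |
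| $\operatorname{Im}b_m$ | −0.028 | −0.022 | −0.017 | −0.011 | −0.005 | 0.000 |

In particular, $|b_m|<0.05$. Since $(\sum|u_l|)^2\le6\sum|v_l|^2$,

$$\Big|C+\tfrac14\sum|v_l|^2\Big|\le0.15\sum|v_l|^2 .$$

Hence $C\neq0$ and $|\arg(-C)|<37^\circ$. Equation (6) gives $|\arg\Lambda(i\omega_1)|\le\arctan(\omega_1/\gamma)<14^\circ$. Therefore $\operatorname{Re}(C/\Lambda)<0$, which proves stability and statement 1.

*Symmetry.* The bifurcating orbit is locally unique, so exchanging channels 1 and 2 maps it to itself. The exchange acts as a time shift by 0 or $T/2$. The antisymmetric eigenvector excludes the first possibility. This proves statement 2 and the first part of statement 3.

By balance, the population averages satisfy the linear equations (2) and (3) without the matrices. If the $\zeta^2$ coefficient vanished in every averaged rate, it would therefore vanish in every averaged potential. Averaging (11) over channels would then give $\epsilon\,\xi_lv_l^2=0$ for every $l$. Unless all $\xi_l=0$, some averaged rate thus has a nonzero component at frequency $2/T$. ∎

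*Application to the parkinsonian state.* For $G=3.0$ we have $\lambda_c\approx0.86$. The limit cycle appears when about 86% of each loop projection to the subcircuit is channel specific. Since it is exponentially stable, it survives small changes in all 25 matrices.

At onset, GPe lags D2, and STN lags GPe, by $180^\circ$ plus the lag of one link, which is $15^\circ$. GPe is therefore approximately in antiphase with both the striatum and the STN, the pattern emphasized in Paper II.

The change in a channel's mean rate has the sign of $\eta_l(\tilde X_l+u_l)$ for small $\epsilon$. In the order $l=1,\dots,6$, the parkinsonian steady rates are about $12,47,36,112,10,12\ \mathrm{s}^{-1}$, with maxima $65,300,500,250,300,300\ \mathrm{s}^{-1}$. The first five links have $|\nu|=0.5,0.04,0.3,0.03,0.4$ mV s, and $\sigma'=3.8$ mV. With $|v_1|=1$, these rounded values give

$$u\approx(0.63,\,-0.74,\,0.32,\,0.09,\,-0.32,\,-0.27).$$

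Equation (15) yields about $0.76$, $0.36$, and $0.45$ for D2, STN, and GPi/SNr. Near onset, oscillating cells thus fire faster than background cells in all three structures named in Sec. 2.2.

### 5.3 Oscillations away from onset, and for every gain above one

**Theorem 4.** *Assume (S), and take either*

- *(a) a parallel wiring with $G_c<\lambda^6G\le4$, or*
- *(b) a serial wiring with $N$ odd and $\lambda^6G>\Gamma(\omega_N)$, where $\lambda^6G$ avoids the discrete set in Lemma 2 for $m=N$.*

*Then there is $c>0$ such that, for every sufficiently small $\epsilon$, a nonempty open set of initial states gives sustained oscillations in the following sense. After a transient, some subcircuit potential varies by at least $c$ on every time interval of length 0.1 s. These solutions are admissible, and their background can start arbitrarily near the fixed point. For $\epsilon=0$, with the background at the fixed point, each closed circuit converges from these states to a nonconstant periodic orbit.*

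Since $\Gamma(\omega_N)\to1$, case (b) is available for every $G>1$. The constant in Theorem 2 is therefore optimal. For $G=3.0$, case (a) covers the whole range $\lambda_c<\lambda\le1$.

The proof uses two published results on systems

$$\dot y_k=-c_ky_k+f_k\big(y_{k+1}(t-t_k)\big),\tag{16}$$

with cyclic indices, $c_k>0$, $t_k\ge0$, and $\sum t_k>0$. The $f_k$ are smooth, vanish at zero, and have nonvanishing derivatives with negative product. Suppose there is a compact global attractor.

(A) If zero is hyperbolic, the global attractor has a Morse decomposition in which $\{0\}$ is one of the Morse sets (Garab, 2020). A Morse decomposition is a finite ordered family of disjoint compact invariant sets. Every complete solution in the attractor either lies in one set or runs from a higher set to a lower one.

(B) An omega-limit set containing no equilibrium is a single nonconstant periodic orbit (Mallet-Paret and Sell, 1996).

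*Proof.* *The isolated circuit.* Set $\epsilon=0$ and hold the background at the fixed point. A closed circuit consists of $m=1$ channel in case (a) and $m=N$ channels in case (b). Factoring each second-order filter into two first-order filters puts it in the form (16), with $14m$ variables and $3m$ inhibitory links.

Boundedness of the sigmoids gives a compact global attractor. The equilibrium is unique because the static map around the circuit is decreasing. Its characteristic equation is $1+(\lambda^6GH)^m=0$, so by Lemma 2 it is hyperbolic and unstable.

Let $\mathcal A$ be the lowest nonempty Morse set in (A). We check that it is asymptotically stable. A complete solution whose past stays in a small neighborhood of $\mathcal A$ has its alpha-limit set in $\mathcal A$. It then lies in $\mathcal A$, since there is no lower set. If solutions starting arbitrarily near $\mathcal A$ left such a neighborhood, shifting their first exit times to zero and passing to a limit would contradict this. The same observation shows that omega-limit sets inside the neighborhood lie in $\mathcal A$.

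Thus $\mathcal A\ne\{0\}$, so it does not contain the equilibrium. By (B), nearby solutions converge to nonconstant periodic orbits.

On a solution in $\mathcal A$, the potentials cannot all be constant for 0.1 s. That interval exceeds every link delay, so the solution would have reached the equilibrium. By compactness, there is $c>0$ such that some potential varies by at least $2c$ on every such interval.

*Small positive size.* By asymptotic stability and compactness, we can choose an arbitrarily small $\delta$ and a time $t_*$ with the following property. Solutions starting within $\delta$ of $\mathcal A$ stay in a prescribed neighborhood of it and are within $\delta/2$ at time $t_*$. By Gronwall's inequality, solutions with a sufficiently small additive forcing stay close to these and are within $\delta$ at time $t_*$. Iteration keeps them near $\mathcal A$ forever.

For $\epsilon>0$, the forcing of the circuit consists of deviations in its background and pooled inputs. By (7) and (8), these are uniformly small if $\epsilon$ and the initial background deviation are small. Solutions that start near a solution in $\mathcal A$ therefore retain a variation of at least $c$. They are admissible because the fields on $\mathcal A$ lie strictly between zero and their maxima. ∎

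### 5.4 Segregation of the other basal ganglia pathways

We now allow the other basal ganglia loops to be specific too. Take at least two channels of any sizes, and let

$$P^{ab}_{jk}=\lambda_{ab}\delta_{jk}+(1-\lambda_{ab})w_k.\tag{17}$$

Here $\lambda_{ab}\in[0,1]$ is arbitrary for the 14 projections ending in the basal ganglia, and for $p_1\to s$ and $s\to e$. The other nine projections, all within the corticothalamic system, are pooled.

**Theorem 5.** *Assume (S).*

*(a) If*

$$\sqrt{(g_2+g_3+g_4)^2+(g_0+g_1)^2}+g_9+g_{10}+g_{11}<1,\tag{18}$$

*no wiring (17) has a root with $\operatorname{Re}z\ge0$ and frequency at most 7 Hz.*

*(b) Suppose $2.95\le g_2\le3.05$, $0.8\le g_3\le0.9$, $0.39\le g_4\le0.41$, $g_5\le1.15$, $g_1\le0.045$, $g_0\le0.14$, $g_9\le0.01$, and $g_{10}+g_{11}\le0.13$. Pool the local connections within $d_1,d_2,p_2$, and set the other 13 values of $\lambda_{ab}$ to one. Then there is a growing mode with frequency between 4 and 7 Hz.*

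For the healthy gains in Table 1, the left side of (18) is 0.87. The parkinsonian gains satisfy (b).

*Proof.* As in Lemma 1, only the quotient matters. On it, each $G_{ab}$ is replaced by $\lambda_{ab}G_{ab}$. Within this proof all gains denote these reduced values. The reduction can only decrease the left side of (18), and in case (b) it leaves every $g_k$ unchanged.

Put $E=e^{-z\cdot1\,\mathrm{ms}}$ and

$$A_k=1+|G_{d_kd_k}|L,\qquad B=1+|G_{p_2p_2}|L,\qquad \Delta=B+g_5L^2E^2 .$$

Solving the GPe and STN equations for the perturbations gives

$$\Delta\phi_{p_2}=G_{p_2d_2}LE\,\phi_{d_2}+G_{p_2\varsigma}G_{\varsigma e}L^2E^2\phi_e,$$

$$\Delta\phi_\varsigma=G_{\varsigma e}LEB\,\phi_e+G_{\varsigma p_2}G_{p_2d_2}L^2E^2\phi_{d_2}.$$

Eliminating the other populations leaves

$$(1+z/\gamma)^2M+L^4E^{40}(R_--R_+)/\Delta=0,\tag{19}$$

where

$$R_-=\frac{g_2L^2E^3+g_3LE^2}{A_2}+g_4B,\qquad R_+=\frac{g_1E\Delta}{A_1}+g_0LE,$$

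$$M=1-\frac{g_9L^3E^6}{A_1}+\frac{g_{10}L^5E^8+g_{11}L^4E^7}{A_2\Delta}.$$

By conjugation, it suffices to consider $\operatorname{Re}z\ge0$ and $0\le\operatorname{Im}z\le14\pi\ \mathrm{s}^{-1}$. There $|L|,|E|\le1$, $\arg L\in[-20^\circ,0]$, and $\arg E\in[-3^\circ,0]$. It follows that

$$|A_k|\ge1,\quad |\Delta|\ge|B|\ge1,\quad \arg A_k,\arg B\in[-20^\circ,0],\quad \arg\Delta\in[-46^\circ,0].$$

Also $|M|\ge1-g_9-g_{10}-g_{11}>0$, so the elimination is valid.

*(a)* Every term of $R_-$ and $R_+$ has argument in $[-49^\circ,20^\circ]$. This sector is narrower than a right angle, so $|R_--R_+|^2\le|R_-|^2+|R_+|^2$. The second term of (19) therefore has modulus at most the square root in (18). The first term has modulus at least $1-g_9-g_{10}-g_{11}$, so they cannot cancel.

*(b)* Now $A_k=B=1$, and (19) becomes $1+HW=0$, with $W=U/(\Delta M)$ and

$$U=g_2+\frac{g_3}{LE}+\frac{g_4}{L^2E^3}-\frac{g_1\Delta}{L^2E^2}-\frac{g_0}{LE^2}.$$

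Consider the rectangle $0\le\operatorname{Re}z\le20$, $8\pi\le\operatorname{Im}z\le14\pi$. On it, $1\le|1/L|\le1.2$ and $1\le|1/E|\le1.0203$.

The last two terms of $U$ have total modulus below 0.3. The second and third have arguments in $[0,23^\circ]$ and $[0,49^\circ]$. Hence

$$\operatorname{Re}U\ge3.6,\qquad |U|\le5.1,\qquad -0.3\le\operatorname{Im}U\le1.21 .$$

Since $g_5\le1.15$, we have $1\le|\Delta|\le2.15$ and $\arg\Delta\in[-25^\circ,0]$. Moreover, $|\Delta M-\Delta|\le0.16$. Together these give

$$1.55\le|W|\le6.1,\qquad -15^\circ\le\arg W\le54^\circ .$$

On the left edge, $|H|>1/1.42$, so $|HW|>1$. On the right edge, $|H|<0.13$, so $|HW|<1$. The continuous phase lag of $H$ is below $152^\circ$ on the bottom edge and above $247^\circ$ on the top edge. The lag of $HW$ is therefore below $180^\circ$ on the bottom and above it on the top.

The Poincaré–Miranda theorem, applied to $\ln|HW|$ and the lag minus $180^\circ$, gives an interior point with $HW=-1$. ∎

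## 6. Summary and discussion

We have examined how far the gain needed for oscillations in the model of Paper II can be reduced by rearranging connections at fixed total strength.

*Outcomes of the analysis*

(i) For small subcircuits with loop wirings, the threshold for sustained oscillation is exactly $G=1$. For a growing mode of angular frequency $\omega$, the sharp threshold over all loop wirings is $\Gamma(\omega)$.

(ii) A stable limit cycle near 4.76 Hz can be obtained whenever $G>1.18$ and the mean-field fixed point is stable. This gain is about 40 times lower than that of the limit cycle in Paper II. By Theorem 2, small subcircuits with loop wirings cannot lower it by more than a further factor of 1.18.

(iii) The thresholds 1 and 1.18 both lie between the published healthy and parkinsonian gains. With one fixed wiring, the healthy subcircuit returns to rest after any admissible perturbation, while the parkinsonian subcircuit has a stable limit cycle. The oscillating cells need no exceptional parameters.

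(iv) Near onset, the parkinsonian limit cycle shows alternation, a doubled frequency in population averages, and raised mean rates in oscillating D2, STN, and GPi/SNr cells. The raised rates are an effect of the oscillation, so they need not indicate stronger connections.

*Scope and open questions*

The theorems establish what the mean-field parameters permit. They do not show that the brain has one of these wirings, and the model omits the cerebellar circuit involved in tremor (Helmich et al., 2012). The lower bounds do not cover channel-specific intracortical or corticothalamic feedback, which can have instabilities of its own.

We have not quantified the permitted subcircuit size or the interval of $\lambda$ in Theorem 3. Theorem 4 gives sustained oscillation beyond that interval, but it does not locate the frequency or prove exact periodicity for $\epsilon>0$. It also remains open whether a parallel wiring can sustain a large oscillation for $1\le G\le G_c$.
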